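# Sharp Regularization Conditions for Asynchronous Distributed Optimization over In-Order Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many networks can delay or drop messages without limit but never reorder them. The convergence theory for unbounded delays, built on block-maximum norms and nested sets, cannot exploit this. This paper determines, up to absolute constant factors, which heterogeneous Tikhonov regularizations make block gradient descent converge under all in-order delays. The result holds on every connected graph, for convex costs with pairwise couplings. The criterion is the block-maximum-norm condition with each ratio of weights $w_j/w_i$ replaced by $\ln(1+w_j/w_i)$. When the resulting quantity is small, convergence is geometric in the number of communication cycles. When it is large, some quadratic program diverges. On trees and planar graphs of maximum degree $\Delta$, the required regularization has order $\sqrt{\log\Delta}$, whereas reordering forces order $\Delta^{1/4}$ already on a star.

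## I. Introduction

In network flow control, power systems and multi-robot coordination, agents often solve a common optimization problem over links whose delays they can neither bound nor measure. A simple approach is for each agent to take gradient steps in its own variables, using whatever it last heard from its neighbors. This paper asks how strongly each agent must regularize for that approach to be safe.

The theory of unbounded delays rests on contraction in a weighted block-maximum norm or, more generally, on nested product sets [2], [3]. For scalar linear iterations such a contraction is necessary [4]. Recent block methods therefore assume diagonal dominance [5], [6], or a Euclidean contraction factor below $N^{-1/2}$ for $N$ blocks [7]. Other methods avoid these conditions by changing the algorithm, through delay-dependent stepsizes [8], full-vector averaging [9], or a master with randomly sampled blocks [10]. In-order delivery has often been assumed (see the survey [11]). To our knowledge, it has not been used to weaken the contraction condition for the basic update law.

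Building on [12], Hochhaus and Hale [1] proposed that each agent $i$ choose its own Tikhonov parameter $\alpha_i$. They stated that all positive choices give geometric convergence in the number of communication cycles. Their argument bounds an induced block-maximum norm by the spectral norm [1, Lemma 1]. That bound fails for a normalized $2\times2$ Hadamard matrix, and Theorem 3 below shows that the conclusion also fails. This leaves the question of which choices do work.

Let $L$ be the Lipschitz constant of the coupling gradient, and let $\omega_{ij}=L^2/(\alpha_i\alpha_j)$ for neighboring agents. If the errors of agent $i$'s neighbors satisfy $\alpha_j\|e_j\|^2\le w_j$, then the error of its best response satisfies $\alpha_i\|e_i\|^2\le\sum_j\omega_{ij}w_j$. The classical theory thus gives convergence when some weights $w_i>0$ satisfy $\max_i\sum_j\omega_{ij}w_j/w_i<1$.

We show that over in-order links the correct quantity is

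$$
\Lambda(\alpha):=\inf_{w>0}\ \max_i\ \sum_{j\in\mathcal N_i}\frac{L^2}{\alpha_i\alpha_j}\,\ln\Big(1+\frac{w_j}{w_i}\Big),\tag{1}
$$

where $\mathcal N_i$ is the set of neighbors of agent $i$.

- If $\Lambda(\alpha)<2^{-15}$, every problem converges under every in-order schedule, geometrically in cycles (Theorem 2).
- If $\Lambda(\alpha+L/2)\ge2^{17}$, some convex quadratic program diverges under a periodic in-order schedule (Theorem 3).

The two statements match up to an absolute constant, on every graph, whenever all $\alpha_i\ge L/2$. No nested-set argument can prove the first, because it is false when messages may be reordered (Proposition 1).

The convergence proof measures whole trajectories instead of states. It uses the integral of the truncated variation [13], a metric form of the interpolation norm between bounded variation and $\ell_\infty$ studied by Pisier and Xu [14]. The dyadic stopping times in Lemma 3 are standard in that setting. The divergence proof uses the logarithmic growth of triangular truncation [15], which Oswald [16] brought to the study of relaxation methods, together with a theorem of Marcus, Spielman and Srivastava [17].

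Section II states the problem and Section III gives the update law. Section IV proves convergence, and Section V proves the converse. Section VI treats particular networks, and Section VII concludes.

## II. Regularized Problem and Assumptions

This section describes the problems considered and gives a second formula for $\Lambda$.

There are $N\ge2$ agents, indexed by $i\in[N]$, on a connected undirected graph $\mathcal G$ with edge set $\mathcal E$. Agent $i$ owns a block $x_i\in X_i\subset\mathbb R^{n_i}$ of arbitrary dimension, and $X=X_1\times\dots\times X_N$. Vector norms are Euclidean.

**Assumption 1.** Each $X_i$ is nonempty, closed and convex. △

The cost is

$$
f(x)=\sum_if_i(x_i)+c(x),\qquad c(x)=\sum_{\{i,j\}\in\mathcal E}c_{ij}(x_i,x_j).
$$

Every quadratic coupling has this pairwise form, including the congestion cost simulated in [1].

**Assumption 2.** All $f_i$ and $c_{ij}$ are $C^2$. On $X$ we have $\nabla^2f_i\succeq0$, $\ 0\preceq\nabla^2c\preceq LI$, and $\nabla_{ii}^2f\preceq M_iI$. △

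Write $F_{ij}=\nabla_ic_{ij}$, so that $\nabla_if(x)=\nabla f_i(x_i)+\sum_{j\in\mathcal N_i}F_{ij}(x_i,x_j)$. For all $x_i\in X_i$, unit vectors $e\in\mathbb R^{n_i}$, and $v,v'\in X_j$,

$$
\sum_{j\in\mathcal N_i}\sup_{x_j\in X_j}\big\|\nabla_j\langle e,F_{ij}(x_i,x_j)\rangle\big\|^2\le L^2,\tag{2}
$$

$$
\sum_{i\in\mathcal N_j}\sup_{x_i\in X_i}\|F_{ij}(x_i,v)-F_{ij}(x_i,v')\|^2\le L^2\|v-v'\|^2.\tag{3}
$$

Indeed, each supremum is over a different variable. For any choice of these variables, the vectors in (2) are blocks of $\nabla^2c(x)e$, with $e$ placed in block $i$. The vectors in (3) are blocks of $\nabla c(x)-\nabla c(x')$, where $x$ and $x'$ differ only in block $j$.

Agent $i$ selects $\alpha_i>0$, and the team minimizes

$$
f_A(x)=f(x)+\tfrac12\sum_i\alpha_i\|x_i\|^2
$$

over $X$. The unique minimizer is denoted $\hat x$.

**Problem 1.** Given $\mathcal G$ and $L$, determine the vectors $\alpha$ for which block gradient descent converges to $\hat x$ for all such costs and all in-order delays. ◊

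For a nonnegative vector $q$ with sum $Q$, let $H(q)=\sum_bq_b\ln(Q/q_b)$, where zero entries contribute zero. This unnormalized entropy is homogeneous of degree one. It is nondecreasing in each entry, since $\partial H/\partial q_b=\ln(Q/q_b)$. Gibbs' inequality gives

$$
H(s,t)\le s\ln(1+r)+t\ln(1+1/r)\qquad\text{for all }r>0.\tag{4}
$$

**Lemma 1.** The number $\Lambda=\Lambda(\alpha)$ is the maximum of $\Psi(z)=\sum_{\{i,j\}\in\mathcal E}\omega_{ij}H(z_i,z_j)$ over probability vectors $z$. A maximizer is strictly positive and satisfies

$$
\sum_{j\in\mathcal N_i}\omega_{ij}\ln(1+z_j/z_i)=\Lambda\qquad\text{for all }i.\tag{5}
$$

*Proof.* Applying (4) on each edge with $r=w_j/w_i$ gives $\max\Psi\le\Lambda$.

Let $z$ be a maximizer. If it had a zero entry, then by connectivity some zero entry would have a positive neighbor. Moving a small fraction $t$ of the total mass to that entry would gain order $t\ln(1/t)$ and lose $O(t)$. Hence $z>0$.

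The partial derivatives of $\Psi$ at $z$, which are the left sides of (5), are therefore equal. By homogeneity their common value is $\Psi(z)$. Taking $w=z$ in (1) gives $\Lambda\le\Psi(z)$. ∎

## III. Block Update Law over In-Order Links

Let $x_i(k)$ be agent $i$'s own state at time $k$, and let $K^i$ be the set of times at which it updates. For $j\in\mathcal N_i$, agent $i$ holds the old value $x_j(\tau_j^i(k))$, where $0\le\tau^i_j(k)\le k$. These values form a vector $y^i(k)$ in $Y_i=\prod_{j\in\mathcal N_i}X_j$.

**Assumption 3.** Each $K^i$ is infinite. Each $\tau_j^i$ is nondecreasing and tends to infinity. △

Monotonicity of $\tau^i_j$ is what "in-order" means. Delays may be unbounded, messages may be lost, and different links need not be related in any way.

Each agent chooses a stepsize $0<\gamma_i\le1/(\alpha_i+M_i)$. The following is the update law of [1], with individual stepsizes and a projection onto $X_i$.

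**Algorithm 1.** Starting from $x(0)\in X$, each agent executes

$$
x_i(k+1)=\begin{cases}\Phi_i\big(x_i(k),y^i(k)\big)&k\in K^i,\\ x_i(k)&k\notin K^i,\end{cases}
$$

where $\Phi_i(v,y)=\Pi_{X_i}[v-\gamma_i\nabla_if_A(v,y)]$. ◊

As in [1], a communication cycle ends once every agent has updated and its neighbors have received the result. Formally, set $k_0=0$ and let $t_j(s)$ be the first element of $K^j$ that is at least $k_s$. Then $k_{s+1}$ is the first $k$ with $\tau^i_j(k)>t_j(s)$ on every link. The number of cycles completed by time $k$ is $s(k)=\max\{s:k_s\le k\}$, which tends to infinity by Assumption 3.

## IV. Convergence under In-Order Delays

We first define a size for trajectories that in-order delays cannot increase. We then bound the gain of the network with respect to this size and derive a convergence rate.

### A. The Size of a Trajectory

Let $d$ be a pseudometric on a set with a base point $o$. A *trajectory* is a finite sequence $u(1),\dots,u(n)$ in this set, with the convention $u(0)=o$. A *resampling* of $u$ is a trajectory $u\circ\tau$, where $\tau$ is a nondecreasing map from some $\{1,\dots,n'\}$ into $\{1,\dots,n\}$. We set $\tau(0)=0$.

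**Definition 1.** Let $V_\epsilon(u)$ be the infimum of the length $\sum_{k=1}^nd(v(k-1),v(k))$ over trajectories $v$ with $\max_kd(u(k),v(k))\le\epsilon$. The *size* of $u$ is

$$
[u]=\Big(\int_0^\infty V_\epsilon(u)\,d\epsilon\Big)^{1/2}.
$$

**Lemma 2.** The size has the following properties.

1. $d(u(k),o)^2\le2[u]^2$ for all $k$.
2. Resampling does not increase size.
3. Prefixing $u$ with copies of a point $p$ increases $[u]^2$ by at most $2d(p,o)^2$.
4. Suppose $\Phi$ preserves base points and $d(\Phi(p,q),\Phi(p',q'))\le C_1d(p,p')+C_2d(q,q')$. Then $[\Phi(u,v)]\le C_1[u]+C_2[v]$.

*Proof.* For item 1, integrate $V_\epsilon(u)\ge(d(u(k),o)-\epsilon)_+$. For item 2, resample an approximating trajectory, whose length cannot increase. For item 3, prefix an approximating trajectory with $p$ when $\epsilon<d(p,o)$, and with $o$ otherwise.

For item 4, we may assume $C_1,C_2>0$ and obtain the other cases as limits. Applying $\Phi$ to approximations of $u$ and $v$ gives, for $0<\theta<1$,

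$$
V_\epsilon(\Phi(u,v))\le C_1V_{\theta\epsilon/C_1}(u)+C_2V_{(1-\theta)\epsilon/C_2}(v).
$$

Hence $[\Phi(u,v)]^2\le C_1^2[u]^2/\theta+C_2^2[v]^2/(1-\theta)$. Take the infimum over $\theta$. ∎

We next decompose a trajectory by scale. For each level $m\in\mathbb Z$, put $\sigma_0=0$, and let $\sigma_{r+1}$ be the first $k>\sigma_r$ with $d(u(k),u(\sigma_r))>2^m$. Let $n_m$ be the number of positive stopping times. Let $u^m(k)$ be the value of $u$ at the last stopping time not after $k$, so that $d(u^m(k),u(k))\le2^m$.

- Each pair $a=(\sigma_{r-1},\sigma_r)$ is a *jump*. It has scale $R_a=2^m$ and length $d_a=d(u(\sigma_{r-1}),u(\sigma_r))$.
- The stopping times of levels $m$ and $m+1$ cut $\{0,\dots,n\}$ into intervals, each beginning at a stopping time. Every such interval $b$, except the one containing $0$, is a *piece* of scale $R_b=2^{m+1}$. On it, $u^m$ and $u^{m+1}$ take constant values $b^+$ and $b^-$.

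Jumps or pieces from different levels are regarded as distinct.

**Lemma 3.** The sum $S(u)=\sum_aR_ad_a$ is finite, and

$$
[u]^2\le S(u),\qquad\sum_aR_a^2\le S(u),\qquad\sum_bR_b^2\le80[u]^2,\qquad d(b^+,b^-)\le R_b.
$$

If $d$ is a metric, then every real function $g$ satisfies

$$
g(u(k))-g(o)=\sum_{b\ni k}\big(g(b^+)-g(b^-)\big).\tag{6}
$$

*Proof.* We have $S(u)=\sum_m2^m\operatorname{length}(u^m)$. This is finite because $u^m$ is no longer than $u$ and equals $o$ for large $m$. The first inequality follows from $V_\epsilon(u)\le\operatorname{length}(u^m)$ for $\epsilon\in[2^m,2^{m+1}]$. The second follows from $d_a>R_a$.

Next, $V_\epsilon(u)\ge n_m(2^m-2\epsilon)$. Integrating over $[2^{m-2},2^{m-1}]$ and summing over $m$ gives $\sum_m4^mn_m\le16[u]^2$. Therefore

$$
\sum_bR_b^2\le\sum_m4^{m+1}(n_m+n_{m+1})\le80[u]^2.
$$

At the first time $k$ of a piece, one of $b^\pm$ equals $u(k)$, and the other is within $2^{m+1}$ of it. Finally, for a metric we have $u^m=u$ when $m$ is sufficiently negative, so (6) is a telescoping sum over $m$. ∎

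### B. The Gain of the Network

The logarithm in (1) comes from the following counting estimate.

**Lemma 4.** Consider two countable families with elements $a$ and $b$, scales $R_a,R_b>0$, and numbers $\xi_a,\eta_b\ge0$. Suppose the scales in each family lie in a geometric progression of ratio $2$. Let $\sim$ be a relation between the families in which each element is related to at most two elements of any given scale. Then, for all $\lambda,r>0$,

$$
\sum_{a\sim b}R_aR_b\min(\xi_a,\eta_b)\le\sum_aR_a^2\Big(\frac{4\xi_a^2}\lambda+5\lambda\ln(1+r)\Big)+\sum_bR_b^2\Big(\frac{4\eta_b^2}\lambda+5\lambda\ln(1+1/r)\Big).
$$

*Proof.* By symmetry assume $r\ge1$. For any element and any $t$, its partners of scale at most $t$ have scales summing to at most $4t$. We cover the related pairs by three classes.

(i) Pairs with $R_b\le R_a$ contribute, for each $a$, at most

$$
4R_a^2\xi_a\le R_a^2(4\xi_a^2/\lambda+\lambda).
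$$

(ii) Pairs with $R_a\le R_b\max(r^{-1/2},\eta_b/\lambda)$ contribute, for each $b$, at most

$$
4R_b^2\max(\eta_br^{-1/2},\eta_b^2/\lambda)\le R_b^2(4\eta_b^2/\lambda+\lambda/r).
$$

(iii) Every other pair has $R_a<R_b<\sqrt r\,R_a$ and $R_b\eta_b<\lambda R_a$. Each $a$ lies in at most $2+\log_2r$ such pairs, and each pair contributes at most $\lambda R_a^2$.

Add these bounds, using $3+\log_2r\le3\log_2(1+r)\le5\ln(1+r)$ and $1/r\le5\ln(1+1/r)$. ∎

We now give $X_j$ the metric $\sqrt{\alpha_j}\,\|v-v'\|$ and the base point $\hat x_j$. We give $Y_i$ the base point $(\hat x_j)_{j\in\mathcal N_i}$ and the pseudometric

$$
d_i(y,y')=\frac1{\sqrt{\alpha_i}}\sup_{v\in X_i}\Big\|\sum_{j\in\mathcal N_i}\big(F_{ij}(v,y_j)-F_{ij}(v,y'_j)\big)\Big\|.
$$

**Theorem 1.** Let $u_j$ be a trajectory in $X_j$ for each $j$. For each $i$, let $y^i$ be a trajectory in $Y_i$ whose $j$th component is a resampling $u_j\circ\tau_{ij}$. Then

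$$
\sum_i[y^i]^2\le2^{15}\Lambda(\alpha)\sum_j[u_j]^2.
$$

*Proof.* Put $S=\sum_iS(y^i)$ and $U=\sum_j[u_j]^2$. For each jump $a=(\sigma,\sigma')$ of $y^i$, choose a point $v^a\in X_i$ and a unit vector $e^a$. Define $g_{aj}=\langle e^a,F_{ij}(v^a,\cdot)\rangle$. By the definition of $d_i$, the number $S$ is the supremum over these choices of

$$
S'=\sum_i\sum_{a}\frac{R_a}{\sqrt{\alpha_i}}\Big|\sum_{j\in\mathcal N_i}\Big(g_{aj}\big(u_j(\tau_{ij}\sigma')\big)-g_{aj}\big(u_j(\tau_{ij}\sigma)\big)\Big)\Big|.
$$

Fix a link from $j$ to $i$. For a jump $a$ of $y^i$ and a piece $b$ of $u_j$, write $a\sim b$ if $b$ contains exactly one of $\tau_{ij}\sigma$ and $\tau_{ij}\sigma'$. Each $a$ is related to at most two pieces of a given scale, because those pieces are disjoint. Each $b$ is related to at most two jumps of a given scale, because the nondecreasing sequence $\tau_{ij}\sigma_0,\tau_{ij}\sigma_1,\dots$ enters and leaves the interval $b$ at most once. This is the step that needs in-order delivery.

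Define

$$
\xi_{aj}=\frac1L\sup_{X_j}\|\nabla g_{aj}\|,\qquad
\eta_{bi}=\frac{\sqrt{\alpha_j}}{LR_b}\sup_{v\in X_i}\|F_{ij}(v,b^+)-F_{ij}(v,b^-)\|.
$$

Lemma 3 gives $\|b^+-b^-\|\le R_b/\sqrt{\alpha_j}$. Thus (2) and (3) give $\sum_j\xi_{aj}^2\le1$ and $\sum_i\eta_{bi}^2\le1$. We also have

$$
\alpha_i^{-1/2}|g_{aj}(b^+)-g_{aj}(b^-)|\le\sqrt{\omega_{ij}}\,R_b\min(\xi_{aj},\eta_{bi}).
$$

Expand each difference in $S'$ by (6). Pieces containing both times cancel, so

$$
S'\le\sum_i\sum_{j\in\mathcal N_i}\sqrt{\omega_{ij}}\sum_{a\sim b}R_aR_b\min(\xi_{aj},\eta_{bi}).
$$

Let $z$ be as in Lemma 1 and let $\kappa>0$. On each link apply Lemma 4 with $R_b$ replaced by $\kappa R_b$, with $\lambda=\sqrt{\omega_{ij}/\Lambda}$, and with $r=z_j/z_i$. By (5), the total coefficient of $R_a^2$ is

$$
4\sqrt\Lambda\sum_j\xi_{aj}^2+\frac5{\sqrt\Lambda}\sum_j\omega_{ij}\ln(1+z_j/z_i)\le9\sqrt\Lambda.
$$

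The same bound holds for the coefficient of $\kappa^2R_b^2$, by (5) at agent $j$. Taking the supremum over the choices and using Lemma 3 gives

$$
\kappa S\le9\sqrt\Lambda\,(S+80\kappa^2U).
$$

With $\kappa=18\sqrt\Lambda$, this yields $\sum_i[y^i]^2\le S\le25920\,\Lambda U\le2^{15}\Lambda U$. ∎

### C. Convergence Rate

Applying Theorem 1 to successive tails of an execution gives the first main result.

**Theorem 2.** Let Assumptions 1–3 hold, and suppose $q:=2^{15}\Lambda(\alpha)<1$. Put $\rho=1-(1-q)\min_i\gamma_i\alpha_i$. Then Algorithm 1 satisfies, for all $k$,

$$
\sum_i\frac{\|x_i(k)-\hat x_i\|^2}{\gamma_i}\le\frac{4\rho^{s(k)}}{1-\rho}\sum_i\frac{\|x_i(0)-\hat x_i\|^2}{\gamma_i}.
$$

*Proof.* Let $h_i=\gamma_i\alpha_i\in(0,1]$. The Jacobian of $v\mapsto v-\gamma_i\nabla_if_A(v,y)$ lies between $0$ and $(1-h_i)I$, and projections are nonexpansive. Hence

$$
\sqrt{\alpha_i}\,\|\Phi_i(v,y)-\Phi_i(v',y')\|\le(1-h_i)\sqrt{\alpha_i}\,\|v-v'\|+h_i\,d_i(y,y').\tag{7}
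$$

By optimality of $\hat x$, the map $\Phi_i$ preserves base points.

Fix $k$, let $T=k_{s(k)+1}$, and set $t_i(-1)=-1$. For $0\le s\le s(k)+1$, let $u_{i,s}$ be the trajectory $(x_i(t))_{t_i(s-1)<t\le T}$. Define

$$
W(s)=\sum_i[u_{i,s}]^2/h_i.
$$

For $s\le s(k)$, consider agent $i$'s updates at times $t\in K^i\cap[k_s,T)$. Their first arguments form a resampling of $u_{i,s}$. Their second arguments form a trajectory $y^i$ whose $j$th component is a resampling of $u_{j,s}$, by the definition of $k_s$. The trajectory $u_{i,s+1}$ is a resampling of their outputs. Lemma 2, inequality (7), and convexity of the square give

$$
[u_{i,s+1}]^2\le(1-h_i)[u_{i,s}]^2+h_i[y^i]^2.
$$

Divide by $h_i$, sum over $i$, and apply Theorem 1 to obtain

$$
W(s+1)\le W(s)-(1-q)\sum_i[u_{i,s}]^2\le\rho W(s).
$$

Let $D=\sum_i\|x_i(0)-\hat x_i\|^2/\gamma_i$. The trajectory $u_{i,0}$ is $u_{i,1}$ prefixed with copies of $x_i(0)$. Item 3 of Lemma 2 therefore gives $W(0)\le W(1)+2D$, and so $W(0)\le2D/(1-\rho)$. Finally, $x_i(k)$ occurs in $u_{i,s(k)}$. By item 1 of Lemma 2, the left side of the claim is at most $2W(s(k))$. ∎

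Given weights $w$, each agent can check its row of (1) from its own parameters and those of its neighbors. We show next that the condition is tight.

## V. Necessity of the Condition

We use the following published result.

**Lemma 5** ([17, Theorem 1.4]). Let $v_1,\dots,v_m$ be independent, finitely supported random vectors in $\mathbb C^n$ with $\sum_b\mathbb E\,v_bv_b^*=I$ and $\mathbb E\|v_b\|^2\le\epsilon$ for all $b$. Then $\|\sum_bv_bv_b^*\|\le(1+\sqrt\epsilon)^2$ with positive probability.

**Theorem 3.** Let $\bar\alpha_i=\alpha_i+L/2$, and suppose $\Lambda(\bar\alpha)\ge2^{17}$. Then there is an unconstrained convex quadratic problem on $\mathcal G$, satisfying Assumptions 1 and 2, with the following property. For all admissible stepsizes, Algorithm 1 has unbounded iterates from some initial point, under some periodic schedule satisfying Assumption 3.

*Proof.* In this proof $\omega_{ij}=L^2/(\bar\alpha_i\bar\alpha_j)$ and $\Lambda=\Lambda(\bar\alpha)$. Let $z$ be the corresponding vector from Lemma 1.

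*Step 1: leaves and hubs.* If $z_i\le z_j$, then $H(z_i,z_j)\le z_i(2+\ln(z_j/z_i))$. Label each agent a *leaf* or a *hub* by an independent fair coin. Call a leaf $i$ a *child* of an adjacent hub $j$ if $z_i\le z_j$, and give it mass $m_{ij}=\omega_{ij}z_i$ at that hub. Each edge becomes such a pair with probability at least $1/4$. By Lemma 1, some labeling satisfies

$$
\sum_{\text{hubs }j}\ \sum_{\text{children }i}m_{ij}\big(2+\ln(z_j/z_i)\big)\ge\Lambda/4.\tag{8}
$$

Fix that labeling. By (5), every leaf $i$ satisfies

$$
\sum_{j:\ i\text{ is a child of }j}\omega_{ij}\le\Lambda/\ln2\le\tfrac32\Lambda.\tag{9}
$$

*Step 2: bins.* Put $\lambda=\Lambda/32$. At hub $j$, list the children in nondecreasing order of $z_i$ and add them to a bin one at a time. Close the bin, and open another, as soon as its mass is at least $\lambda$ times the $z$-value of its last member. Children remaining at the end are *leftovers* and belong to no bin.

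Let $q_b$ be the mass of bin $b$, and let $\zeta_b$ be its last $z$-value. The closing rule and (9) give

$$
\lambda\zeta_b\le q_b\le64\lambda\zeta_b.
$$

For $t<\zeta_b$, the members of $b$ with $z_i\le t$ have mass at most $\lambda t$. Integrating against $dt/t$ gives

$$
\sum_{i\in b}m_{ij}\ln(\zeta_b/z_i)\le\lambda\zeta_b\le q_b.
$$

By the same reasoning, the leftovers contribute at most $3\lambda z_j$ to (8).

Let $q^j$ be the vector of bin masses at hub $j$, and let $Q_j$ be its sum. The contribution of hub $j$ to (8) is at most

$$
3\lambda z_j+\sum_bq_b\Big(3+\ln\frac{64\lambda z_j}{q_b}\Big)\le4\lambda z_j+(2+\ln64)Q_j+H(q^j).
$$

Here we used $Q_j\ln(\lambda z_j/Q_j)\le\lambda z_j-Q_j$. Since $2+\ln64<2\pi$ and $\sum_j4\lambda z_j\le\Lambda/8$, we obtain

$$
\sum_j\big(2\pi Q_j+H(q^j)\big)\ge\Lambda/8.\tag{10}
$$

*Step 3: signs.* For a bin $b$ of hub $j$, define a unit vector indexed by the leaves. Set $v_b(i)=\pm\sqrt{m_{ij}/q_b}$ for $i\in b$, and $v_b(i)=0$ otherwise. For $i\in b$ we have $v_b(i)^2\le\omega_{ij}/\lambda$. With independent random signs, $\sum_b\mathbb E\,v_bv_b^T$ is diagonal, and its entries are at most $48$ by (9).

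Apply Lemma 5 with $\epsilon=1/48$ to the vectors $v_b/\sqrt{48}$, adding short deterministic coordinate vectors to complete the identity. This gives signs for which the matrix $V$ with rows $v_b^T$ has $\|V\|\le\sqrt{48}+1<8$. Negating rows if necessary, we may assume that the positive members of each bin carry at least half its mass.

Put $u_b(i)=\sqrt{\omega_{ij}}\max(v_b(i),0)$ for $i\in b$, and $u_b(i)=0$ otherwise. Let $\phi$ be the vector with entries $\sqrt{z_i}$ on the leaves. Then $\|\phi\|\le1$, and

$$
p_b:=(u_b^T\phi)^2\ge q_b/4.\tag{11}
$$

*Step 4: the cost.* For each hub $j$, place consecutive intervals $I_b$ of lengths $p_b$ on the real line, one for each of its bins. The Hilbert transform, with kernel $1/(\pi(t-s))$, is skew-adjoint and has norm one on $L^2(\mathbb R)$. Let $J_j$ be its compression to the normalized indicators of these intervals. Then

$$
P_j=\tfrac12(I+\mathrm iJ_j)
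$$

is Hermitian, with $0\preceq P_j\preceq I$ and diagonal entries $1/2$.

Direct integration gives $\int_0^A\int_A^{A+B}\frac{dt\,ds}{t-s}=H(A,B)$. Apply this to each interval and the union of the later ones. The sum telescopes, so with $p^j=(p_b)_b$,

$$
\sum_{b\le b'}(P_j)_{bb'}\sqrt{p_bp_{b'}}=\frac12\Big(\sum_bp_b+\frac{\mathrm i}\pi H(p^j)\Big).\tag{12}
$$

Identify $\mathbb C$ with $\mathbb R^2$. Give each leaf one complex coordinate and each hub one complex coordinate per bin. A hub without bins gets one uncoupled coordinate.

Let $C$ be the Hermitian matrix whose hub–leaf block is $\frac18\operatorname{diag}(P_j^{1/2})V$ and whose leaf–leaf and hub–hub blocks vanish. Then $\|C\|\le1$, and $C$ is supported on edges of $\mathcal G$. Take

$$
f_i=0,\qquad c(x)=\tfrac L4\,x^*(I+C)x.
$$

Assumption 2 holds with $M_i=L/2$. In the coordinates $\tilde x_i=\sqrt{\bar\alpha_i}\,x_i$, repeated updates with frozen neighbor values converge to

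$$
\tilde x_i=-\tfrac12\sum_j\sqrt{\omega_{ij}}\,C_{ij}\tilde x_j.\tag{13}
$$

*Step 5: the schedule.* An agent *relaxes* when it performs $T$ updates without receiving anything. A round begins with all stored values current and proceeds as follows.

1. Every leaf relaxes.
2. Each hub receives the new values of the negative members of its bins. For each bin $b$ in turn, it relaxes, records its state, and then receives the new values of the members of $b$. Finally it relaxes once more.
3. Each positive member of bin $b$ receives the state recorded for $b$. On all other links, leaves receive the hubs' final states. Every leaf then relaxes.
4. Every link delivers its sender's current state.

Each link delivers values in the order in which they were computed.

Let $T\to\infty$, and start a round with the leaves at $y$ and the hubs at $0$, in the scaled coordinates. By (13), the leaves first move to $0$. The state recorded for bin $b$ of hub $j$ is

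$$
-\tfrac1{16}P_j^{1/2}\sum_{b'\ge b}(u_{b'}^Ty)\,e_{b'},
$$

where $e_{b'}$ is a coordinate vector. The hubs end at $0$, and the leaves end at $By$, where

$$
B=\frac1{256}\sum_j\sum_{b\le b'}(P_j)_{bb'}\,u_bu_{b'}^T.
$$

Use (10)–(12), the monotonicity and homogeneity of $H$, and $|s+\mathrm it|\ge(2s+t)/\sqrt5$. These give

$$
\|B\|\ge|\phi^TB\phi|\ge\frac1{512}\cdot\frac1{\pi\sqrt5}\cdot\frac\Lambda{32}>2^{-17}\Lambda\ge1.
$$

A round that takes the bins in reverse order applies $B^*$ instead. Two consecutive rounds in opposite orders therefore give a limiting linear map with the eigenvalue $\|B\|^2>1$. Eigenvalues depend continuously on the matrix, so the two-round map has spectral radius above one for some finite $T$. Repeating those two rounds gives unbounded iterates from a suitable initial point. ∎

If all $\alpha_i\ge L/2$, then $\Lambda(\alpha)\le4\Lambda(\bar\alpha)$. In this range, any $\alpha$ that guarantees convergence has $\Lambda(\alpha)<2^{19}$, so $2^{17}\alpha$ satisfies the hypothesis of Theorem 2. This solves Problem 1 up to a factor independent of the graph, the block dimensions and the disparity among the parameters.

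## VI. Examples

### A. Sparse and Dense Graphs

Suppose all agents use the same $\alpha$. Then $\Lambda(\alpha)=(L/\alpha)^2\Lambda_{\mathcal G}$, where $\Lambda_{\mathcal G}\ge\ln2$ depends only on the graph. Let $\alpha^*$ be the least level above which convergence is always guaranteed. Theorems 2 and 3 give

$$
\alpha^*+L=\Theta\big(L\sqrt{\Lambda_{\mathcal G}}\big).
$$

**Corollary 1.** Let $\Delta$ be the maximum degree of $\mathcal G$. Up to absolute constants, $\alpha^*+L$ has the following values.

| Graph | Order of $\alpha^*+L$ |
|---|---|
| Tree or planar graph | $L\sqrt{\ln(1+\Delta)}$ |
| Complete bipartite $K_{d,\Delta}$, $d\le\Delta$ | $L\sqrt{d\ln(1+\Delta/d)}$ |
| Regular graph | $L\sqrt\Delta$ |

*Proof.* Suppose the edges can be oriented with out-degree at most $d$. Apply (4) to each edge with $r=\Delta/d$, taking $s$ at the tail. Lemma 1 gives $\Lambda_{\mathcal G}\le d\ln(1+\Delta/d)+d$.

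If $\mathcal G$ contains $K_{d,\Delta}$, spread mass $1/2$ uniformly over each side. This gives $\Lambda_{\mathcal G}\ge\frac d2\ln(1+\Delta/d)$.

These bounds prove the second row. They also prove the first, because a planar graph contains $K_{1,\Delta}$ and has an orientation with out-degree at most $5$. For a regular graph, constant $w$ and constant $z$ give $\Lambda_{\mathcal G}=\Delta\ln2$. ∎

### B. The Effect of Reordering

The next example shows that monotonicity in Assumption 3 is essential.

**Proposition 1.** Let $\mathcal G$ be a star with $n$ leaves, where $n$ is a power of two, and let $2\alpha+L<Ln^{1/4}/2$. If the maps $\tau^i_j$ need not be monotone, then Algorithm 1 diverges for some convex quadratic problem and some periodic schedule.

*Proof.* Let $Z$ be the symmetric Sylvester–Hadamard matrix of order $n$. Each of its rows has at least $n/2$ entries equal to $1$. The matrix $P=(I+Z/\sqrt n)/2$ is an orthogonal projection. Use the cost $\frac L4x^T(I+C)x$ with scalar leaves, a hub in $\mathbb R^n$, and hub–leaf block $P$.

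Use the round from the proof of Theorem 3, with its second stage changed as follows. For each leaf $i$ in turn, the hub uses the old values of the leaves $l$ with $Z_{il}=1$ and the new values of the others. It relaxes and records the result for leaf $i$. It then takes all the new values and relaxes once more.

With $\theta=L/(2\alpha+L)$, the limiting map on the leaves is

$$
y_i\mapsto\theta^2\sum_{l:\,Z_{il}=1}P_{il}\,y_l.
$$

Its matrix is nonnegative, with row sums at least $\theta^2\sqrt n/4>1$. The continuity argument of Theorem 3 completes the proof. ∎

A family of nested product sets certifies convergence whether or not messages are reordered [2]. On large stars, Theorem 2 therefore covers problems for which no such family exists, whatever norms and weights the agents choose.

### C. Relaying through a Cloud

On the complete graph, regularization of order $L\sqrt N$ is needed even with in-order links. A relay, in the spirit of the cloud architecture of [18], reduces this to order $L\log N$ and removes the pairwise restriction.

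Let a cloud hold a vector $x_0\in X$, initially $x(0)$, which it repeatedly overwrites with the latest blocks it has received. It sends $\nabla_ic(x_0)$ to agent $i$, which uses the last value received as its coupling gradient in Algorithm 1. The cloud and its links satisfy Assumption 3, and no participant waits.

**Corollary 2.** Let Assumptions 1 and 2 hold for a $C^2$ coupling $c$ that need not be pairwise. Suppose $\ell_i\ge1$, $\sum_i2^{-\ell_i}\le1$, and $\alpha_i\ge2^{16}L\ell_i$. Then the relayed algorithm converges to $\hat x$ geometrically in cycles.

*Proof.* Section IV uses only (2), (3), (7), and the preservation of base points. Treat the cloud as agent $0$ of a star, with $\alpha_0=L$, $\gamma_0=1/L$, base point $\hat x$, and $\Phi_0(v,y)=y$. Set $F_{i0}(x_i,x_0)=\nabla_ic(x_0)$, and let $F_{0j}(x_0,x_j)$ be $-Lx_j$ placed in block $j$. All four properties then hold, with $\omega_{0i}=L/\alpha_i$.

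Take $w_0=1$ and $w_i=2^{-\ell_i}$ in (1). Row $i$ is at most $2^{-16}\ln3$, because $1+2^{\ell_i}\le3^{\ell_i}$. Row $0$ is at most $2^{-16}$. Hence $\Lambda<2^{-15}$. ∎

## VII. Conclusion

Over in-order links, the robustness that heterogeneous regularization gives to block gradient descent is governed by the logarithmic condition (1). The condition is tight up to absolute constants on every graph, and it reaches problems that nested-set arguments cannot.

The constants are large, so the results identify scaling laws rather than practical parameter values. Three questions remain open: the sharp constants, a matching converse when some $\alpha_i$ is much smaller than $L$, and the peer-to-peer threshold for couplings that are not pairwise.

## References

[1] S. Hochhaus and M. T. Hale, "Asynchronous distributed optimization with heterogeneous regularizations and normalizations," arXiv:1803.08076, 2018.

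[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989, Ch. 6.

[3] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," arXiv:2109.04522, 2021.

[4] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, pp. 199–222, 1969.

[5] M. Ubl and M. T. Hale, "Totally asynchronous large-scale quadratic programming: Regularization, convergence rates, and parameter selection," arXiv:2006.09144, 2020.

[6] E. Pond, A. Sebok, Z. Bell, and M. Hale, "Technical report: A totally asynchronous Nesterov's accelerated gradient method for convex optimization," arXiv:2406.10124, 2024.

[7] A. Bernstein and E. Dall'Anese, "Asynchronous and distributed tracking of time-varying fixed points," arXiv:1804.09768, 2018.

[8] R. Hannah and W. Yin, "On unbounded delays in asynchronous parallel fixed-point algorithms," arXiv:1609.04746, 2016.

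[9] K. Mishchenko, F. Iutzeler, and J. Malick, "A distributed flexible delay-tolerant proximal gradient algorithm," *SIAM J. Optim.*, vol. 30, no. 1, pp. 933–959, 2020.

[10] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Delay-agnostic asynchronous coordinate update algorithm," arXiv:2305.08535, 2023.

[11] D. El Baz, "On parallel or distributed asynchronous iterations with unbounded delays and possible out of order messages or flexible communication for convex optimization problems and machine learning," arXiv:2210.04626, 2022.

[12] M. T. Hale, A. Nedić, and M. Egerstedt, "Asynchronous multiagent primal-dual optimization," *IEEE Trans. Autom. Control*, vol. 62, no. 9, pp. 4421–4435, 2017.

[13] R. M. Łochowski, "On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions," *Colloq. Math.*, vol. 132, 2013.

[14] G. Pisier and Q. Xu, "Random series in the real interpolation spaces between the spaces $v_p$," in *Geometrical Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1267. Springer, 1987.

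[15] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[16] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, no. 3, pp. 245–255, 1994.

[17] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, no. 1, pp. 327–350, 2015.

[18] M. T. Hale, A. Nedić, and M. Egerstedt, "Cloud-based centralized/decentralized multi-agent optimization with communication delays," arXiv:1508.06230, 2015.
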